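# Factorially Many False Solutions in the Identification of Additive Modal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $K$ second-order modes has $3K$ parameters, whereas an unfactored transfer function of the same order and relative degree has $4K-1$. This paper quantifies the resulting loss of uniqueness in open loop, with unlimited data and a correct model structure. For every choice of $3K$ model-independent instruments, the instrumental variable equations have at least $K!$ distinct solutions on an open set of systems. Frequency response samples show that this is optimal up to a factor exponential in $K$. For $K\ge3$ and every input that is persistently exciting of order $4K$, the output error cost has at least $K!$ strict local minima on an open set of systems. For a fixed input spectrum and sufficiently fast sampling, the additive refined instrumental variable iteration has as many attracting fixed points. Finally, exactly $4K-1$ fixed linear measurements are needed to distinguish all $K$-mode systems. The lower bounds hold in any open region of underdamped poles below the Nyquist frequency. The systems with factorial ambiguity have closely spaced modes and widely different gains.

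## 1. Introduction

Flexible structures are commonly modeled as sums of second-order modes. Such models are physically interpretable and have fewer parameters than a single quotient of polynomials. González, Classens, Rojas, Welsh and Oomen [1] developed instrumental variable estimators for this additive form, and a multivariable frequency-domain version appears in [2]. The analysis in [1] builds on the generic consistency theory for unfactored models [3]. It identifies the true parameter as the only converging point, provided that a norm condition holds, and it suggests that a suitable sampling period secures this condition. This leaves the question of how far uniqueness can be extended through the choice of instruments, input and sampling period.

For unfactored models the picture is favorable. Without interpolation errors, the asymptotic refined instrumental variable iteration reaches the true parameter in one step whenever its normal matrix is invertible (cf. [4]). The output error cost has a unique minimum under known conditions [5], although counterexamples exist [6], and input design has been proposed for removing local minima [7]. Nonuniqueness has also been exhibited for ARMAX correlation methods [8] and dynamic networks [9]. We are not aware of an earlier bound on the number of false solutions that grows with the model order and holds for every input or every instrument vector.

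The number of measurements needed for uniqueness has been studied geometrically. A fixed point of an algebraic variety of dimension $d$ is determined by $d+1$ generic linear measurements, and in general not by $d$ [10]. For distinguishing all sums of $K$ modes simultaneously, the theorem of Cohen and Handel [11] on regular maps of the plane gives the lower bound $4K-\alpha(K)$, where $\alpha(K)$ is the number of ones in the binary expansion of $K$.

Let $d_j=\lfloor(3j-1)/2\rfloor$ be the $j$th positive integer not divisible by three, and define

$$
D_K=\prod_{j=1}^K d_j=1\cdot2\cdot4\cdot5\cdot7\cdots d_K\ \ge\ K!.
$$

Our contributions are as follows.

- **C1.** Every choice of $3K$ fixed linear measurements leaves at least $D_K$ indistinguishable models on an open set of systems. Frequency response samples leave at most $(27/2)^KK!$ for almost every system (Theorem 1).
- **C2.** Distinguishing all systems requires exactly $4K-1$ fixed linear measurements, even when the gains are known to be positive (Theorem 2).
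- **C3.** For $K\ge3$ and every input that is persistently exciting of order $4K$, the output error cost has at least $D_K-D_{K-1}\ge K!$ strict local minima on an open set of systems. For a fixed spectrum and fast sampling, the open-loop iteration of [1] has as many attracting fixed points (Theorem 3).

The proofs use a degeneration of the kind underlying polyhedral homotopies [12]. The closest use we know is in [13], where consecutive moments are assigned to individual components to count complex solutions for Gaussian mixtures. Here the solutions must be real, and the construction must work for arbitrary measurements. For the latter we use the space of lowest-order Taylor terms [14] and its invariance under differentiation at generic points (see, e.g., [15]).

Section 2 describes the setup. Section 3 treats fixed instruments, and Section 4 treats the output error cost and the iteration. Section 5 gives an example and Section 6 concludes. A lemma on harmonic functions is proved in the Appendix.

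## 2. System and Model Setup

Consider the modal structure used in the simulations and the experiment of [1],

$$
G(p,\beta)=\sum_{j=1}^K G_j(p),\qquad G_j(p)=\frac{b_j}{A_j(p)},\qquad A_j(p)=a_{j,2}p^2+a_{j,1}p+1,
$$

where $p$ is the derivative operator and $\beta\in\mathbb R^{3K}$ collects the coefficients. Each mode has poles $\lambda_j,\bar\lambda_j$, with $\lambda_j$ in the quadrant $\mathcal Q=\{\operatorname{Re}\lambda<0,\ \operatorname{Im}\lambda>0\}$. Thus

$$
G_j(p)=\frac{c_j}{2\mathrm i}\left(\frac1{p-\lambda_j}-\frac1{p-\bar\lambda_j}\right),\qquad c_j=\frac{b_j|\lambda_j|^2}{\operatorname{Im}\lambda_j},
\tag{1}
$$

and $(c_j,\lambda_j)$ are smooth coordinates for $\beta$.

For a nonempty open set $\Lambda\subset\mathcal Q$, let $\mathcal M(\Lambda)$ consist of the parameters with distinct $\lambda_j\in\Lambda$ and nonzero $c_j$. An *open set of systems* is a nonempty open subset of $\mathcal M(\Lambda)$. **Models are counted as transfer functions, so relabeling the modes does not produce a new solution.**

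The output $y=G(p,\beta^*)u+v$ is sampled with period $h$. The input $u$ is quasi-stationary, constant between samples, and independent of the zero-mean stationary noise $v$. As in the consistency analysis of [1], sample averages are replaced by their limits $\overline{\mathbb E}$. We write $[G]_h$ for the zero-order hold equivalent of $G$. With $q$ the forward shift,

$$
F_h(\lambda,q):=\left[\frac1{p-\lambda}\right]_h=\frac{\rho(\lambda)}{q-e^{\lambda h}},\qquad \rho(\lambda)=\frac{e^{\lambda h}-1}{\lambda}.
$$

Let $\mathcal H$ be the real Hilbert space of filtered versions of $u$, with inner product $\overline{\mathbb E}\{xx'\}$. Its complexification is $L^2(\nu)$, where $\nu$ is the spectral measure of $u$. The complex signal $f(\lambda)=F_h(\lambda,q)u$ is holomorphic in $\lambda$. By (1), the model output is

$$
Y(\beta)=\sum_{j=1}^K c_j\operatorname{Im}f(\lambda_j)\in\mathcal H,
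\tag{2}
$$

where real and imaginary parts refer to the signal.

Let $\zeta$ be an instrument vector of finite power that does not depend on the model and is uncorrelated with $v$. It leads to the equations

$$
\overline{\mathbb E}\{\zeta\,(Y(\beta^*)-Y(\beta))\}=0.
\tag{3}
$$

We call a map

$$
\beta\mapsto\sum_{j=1}^K c_j\psi(\lambda_j),\qquad \psi\text{ real and harmonic on }\Lambda,
\tag{4}
$$

a *linear measurement*. By (2), each row of (3) equates a linear measurement of $\beta$ and of $\beta^*$. This remains true if a fixed stable prefilter is applied. By (1), the real and imaginary parts of $G(\mathrm i\omega,\beta)$ are also linear measurements.

A solution of a square system of equations is *regular* if the Jacobian there is nonsingular.

## 3. Solutions of the Instrumental Variable Equations

### 3.1 A limiting moment problem

Fix $\lambda_0\in\Lambda$ and put $M=\lfloor3K/2\rfloor$. For

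$$
w=(\gamma,z)\in\mathcal W:=(\mathbb R\setminus\{0\})^K\times(\mathbb C\setminus\{0\})^K
$$

and small $\varepsilon>0$, define $\beta_\varepsilon(w)$ by

$$
c_j=\varepsilon^{3j(j-1)/2}\gamma_j,\qquad \lambda_j=\lambda_0+\varepsilon^{2(K+1-j)}z_j.
\tag{5}
$$

On a compact subset of $\mathcal W$, the distances $|\lambda_j-\lambda_0|$ increase strictly with $j$ once $\varepsilon$ is small. Distinct $w$ then give distinct transfer functions in $\mathcal M(\Lambda)$.

We have $c_j(\lambda_j-\lambda_0)^m=\varepsilon^{\sigma_{j,m}}\gamma_jz_j^m$, where

$$
\sigma_{j,m}=\tfrac32j(j-1)+2m(K+1-j).
$$

Put $\sigma_m=\min_j\sigma_{j,m}$, so that $\sigma_{m+1}\ge\sigma_m+2$. Let $\Theta_m(w)$ be the sum of $\gamma_jz_j^m$ over the minimizing indices $j$.

Since $\sigma_{j+1,m}-\sigma_{j,m}=3j-2m$, the minimizing indices for $m\le M$ are those with $3(j-1)\le2m\le3j$. Hence $\Theta_0,\dots,\Theta_M$ are

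$$
\Theta_0=\gamma_1,\qquad
\Theta_{d_j}=\gamma_jz_j^{d_j},\qquad
\Theta_{3k}=\gamma_{2k}z_{2k}^{3k}+\gamma_{2k+1}z_{2k+1}^{3k},
\tag{6}
$$

for $1\le j\le K$ and $1\le k\le K/2$. The last term is absent when $2k=K$.

**Lemma 1.** *Let $g(\lambda)=\sum_{n\ge m}g_n(\lambda-\lambda_0)^n$ be holomorphic near $\lambda_0$, with values in a complex Hilbert space. Under (5), the function $\varepsilon^{-\sigma_m}\sum_jc_jg(\lambda_j)$ extends smoothly in $(\varepsilon,w)$ to $\varepsilon=0$, where it equals $\Theta_m(w)g_m$.*

*Proof.* Write $g(\lambda_0+z)=z^m\tilde g(z)$. The function equals

$$
\sum_j\varepsilon^{\sigma_{j,m}-\sigma_m}\gamma_jz_j^m\,\tilde g\big(\varepsilon^{2(K+1-j)}z_j\big),
$$

and all exponents are nonnegative integers. $\square$

For $\theta\in\mathbb R$, define $w^*$ by $\gamma_j^*=1$ and $z_j^*=e^{\mathrm i(\theta+j)}$, and put $\alpha_m=\Theta_m(w^*)$.

**Lemma 2.** *Consider the equations $\Theta_m(w)=\alpha_m$, $0\le m<3K/2$, on $\mathcal W$.*

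1. *If $K$ is odd, there are exactly $D_K$ solutions, and all are regular.*
2. *If $K$ is even, the solutions form $D_K$ disjoint curves, each parametrized by $t\in\mathbb R\setminus\{0\}$. On each curve $\Theta_M=t\eta$, where $\eta$ is one of the pairwise nonparallel numbers*
$$
\eta^{(n)}=\alpha_Me^{\mathrm i\pi n/d_K},\qquad 0\le n<d_K.
$$
*Each of these numbers occurs for $D_{K-1}$ curves. If $\ell:\mathbb C\to\mathbb R$ is real-linear and $\ell(\eta)\ne0$, then $(\Theta_0,\dots,\Theta_{M-1},\ell\circ\Theta_M)$ has a nonsingular Jacobian along the curve.*

*Proof.* Since $\gamma_j$ is real, the equation $\Theta_{d_j}=\alpha_{d_j}$ confines $z_j$ to one of $d_j$ lines:

$$
z_j=t_je^{\mathrm i(\theta+j+\pi n_j/d_j)},\qquad \gamma_j=(-1)^{n_j}t_j^{-d_j},\qquad 0\le n_j<d_j,
$$

with $t_j\in\mathbb R\setminus\{0\}$. There are $D_K$ choices of $(n_1,\dots,n_K)$. The equation $\Theta_0=1$ gives $t_1=1$.

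For $2k<K$, we have $d_{2k}=3k-1$ and $d_{2k+1}=3k+1$. The equation for $\Theta_{3k}$ therefore becomes

$$
t_{2k}\eta_{2k}+t_{2k+1}^{-1}\eta_{2k+1}=\alpha_{3k},
\tag{7}
$$

where

$$
\eta_{2k}=(z_{2k}^*)^{3k}e^{\mathrm i\pi n_{2k}/d_{2k}},\qquad
\eta_{2k+1}=(z_{2k+1}^*)^{3k}e^{-\mathrm i\pi n_{2k+1}/d_{2k+1}}.
$$

Divide (7) by $(z_{2k}^*)^{3k}$. The right side becomes $1+e^{3k\mathrm i}\ne0$. Modulo rational multiples of $\pi$, the arguments of $\eta_{2k}$, $\eta_{2k+1}$ and $\alpha_{3k}$ become $0$, $3k$ and $3k/2$. Since $\pi$ is irrational, these three numbers are pairwise linearly independent over $\mathbb R$.

Thus (7) has exactly one real solution $(t_{2k},t_{2k+1}^{-1})$, and both entries are nonzero. For odd $K$ this determines $w$. For even $K$, the parameter $t=t_K$ remains free and $\Theta_M=t\eta^{(n_K)}$.

For regularity, take a tangent vector in the kernel of the Jacobian. From $\mathrm d\Theta_{d_j}=0$, the number $\delta_j=\delta z_j/z_j$ is real and $\delta\gamma_j=-d_j\delta_j\gamma_j$. Then $\mathrm d\Theta_0=0$ gives $\delta_1=0$. For $2k<K$, the equation $\mathrm d\Theta_{3k}=0$ reads

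$$
\delta_{2k}t_{2k}\eta_{2k}-\delta_{2k+1}t_{2k+1}^{-1}\eta_{2k+1}=0,
$$

so $\delta_{2k}=\delta_{2k+1}=0$. For even $K$, the last row gives $\delta_Kt\,\ell(\eta)=0$. The tangent vector is therefore zero. $\square$

### 3.2 As many instruments as parameters

**Theorem 1.** *The following statements hold for every $K\ge1$.*

1. *For every nonempty open $\Lambda\subset\mathcal Q$ and every $3K$ linear measurements, there is an open set of systems $\beta^*$ for each of which at least $D_K$ models in $\mathcal M(\Lambda)$ have the same measurements as $\beta^*$. The count includes the true model.*
2. *Let $S$ be a set of $3K$ points on the imaginary axis, closed under conjugation. For almost every $\beta^*\in\mathcal M(\mathcal Q)$, the number of models in $\mathcal M(\mathcal Q)$ that agree with $G(\cdot,\beta^*)$ on $S$ is at most*
$$
U_K=\frac{(3K)!}{2^K(K!)^2}\le\Big(\frac{27}2\Big)^KK!.
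$$

*Proof of Statement 1.* Shrink $\Lambda$ to a disc. If the harmonic functions defining the measurements are dependent, enlarge their span to dimension $3K$. This only adds equations.

By Lemma 3 in the Appendix, there are a point $\lambda_0$ and a basis of the span whose leading terms in $z=\lambda-\lambda_0$ are

$$
1,\qquad \operatorname{Re}z^m,\ \operatorname{Im}z^m\quad(1\le m<3K/2),
$$

together with $\ell(z^M)$ if $K$ is even. Here $\ell$ is a nonzero real-linear functional. In the even case, choose $\theta$ so that $\ell(\eta^{(n)})\ne0$ for all $n$.

Evaluate these basis measurements at $\beta_\varepsilon(w)$, and divide those of leading degree $m$ by $\varepsilon^{\sigma_m}$. By Lemma 1, the resulting map $\Psi_\varepsilon(w)$ is smooth up to $\varepsilon=0$. There it equals $(\Theta_0,\dots,\Theta_M)$, with the last entry replaced by $\ell\circ\Theta_M$ for even $K$.

By Lemma 2, the equation $\Psi_0(w)=\Psi_0(w^*)$ has $D_K$ regular solutions. For even $K$, each curve contributes the point $t=\ell(\alpha_M)/\ell(\eta)\ne0$. The implicit function theorem gives $D_K$ regular solutions of $\Psi_\varepsilon(w)=\Psi_\varepsilon(w')$ for small $\varepsilon$ and all $w'$ near $w^*$. Fixing $\varepsilon>0$ proves the statement. $\square$

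*Proof of Statement 2.* The values on $S$ amount to $3K$ real measurements. They are linearly independent, since the rational functions $1/(s^2+as+a')$ of $(a,a')$, for $s\in S$, have distinct polar lines. The preceding proof therefore gives a point where the measurement map has a nonsingular Jacobian.

This map is real-analytic on the connected set $(\mathbb R\times\mathcal Q)^K$. Its Jacobian is thus nonsingular almost everywhere, and preimages of null sets are null. By Sard's theorem, all solutions are regular for almost every $\beta^*$.

A regular solution is a nonsingular solution of

$$
\sum_jb_j\prod_{l\ne j}A_l(s)=G(s,\beta^*)\prod_lA_l(s),\qquad s\in S.
$$

Each equation has degree at most one in the group $(b_1,\dots,b_K)$ and in each group $(a_{l,1},a_{l,2})$. By the multihomogeneous Bézout theorem [16], a square system of degree at most one in each of several groups of sizes $n_0,\dots,n_K$ has at most $(\sum n_l)!/\prod n_l!$ nonsingular complex solutions.

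This bound is $(3K)!/(2^KK!)$ here, and each model accounts for $K!$ solutions. Finally, $(3K)!/(K!)^3\le27^K$. $\square$

The best achievable ambiguity with $3K$ linear measurements, disregarding null sets of systems, is therefore $K!\,e^{O(K)}$.

**Remark 1 (Closed loop).** Statement 1 also holds in closed loop with a fixed instrument vector and an asymptotically stable controller $C_{\mathrm d}$. With reference $r$, the equations are

$$
\overline{\mathbb E}\Big\{\zeta\,[G^*-G]_h\frac{C_{\mathrm d}}{1+[G^*]_hC_{\mathrm d}}\,r\Big\}=0.
$$

Multiply both $G^*$ and $G$ by $\kappa$ and divide the equations by $\kappa$. At $\kappa=0$ they are open-loop equations with input $C_{\mathrm d}r$. The regular solutions constructed above persist for small $\kappa>0$, and the loop is then stable.

In particular, for $K\ge2$ the generic nonsingularity hypothesis in [1, Lemma 1] cannot imply that the limiting equations have a unique solution for almost every system. The matrix in that hypothesis is evaluated at a solution, which need not be a generic point.

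### 3.3 The number of instruments needed for uniqueness

**Theorem 2.** *Let $\Lambda\subset\mathcal Q$ be nonempty and open.*

1. *For any $4K-2$ linear measurements, there are two models in $\mathcal M(\Lambda)$ with positive gains and no common pole that have identical measurements.*
2. *The $4K-1$ measurements given by $G(0)$ and the frequency response at $2K-1$ distinct positive frequencies distinguish all models in $\mathcal M(\mathcal Q)$.*
3. *If $u$ is white and $\Lambda$ has compact closure in $\mathcal Q\cap\{\operatorname{Im}\lambda<\pi/h\}$, then there are $4K-1$ instruments, each an FIR-filtered input, for which (3) distinguishes all models in $\mathcal M(\Lambda)$.*

*Proof of Statement 1.* Enlarge the span to dimension $4K-2$ on a disc, and apply Lemma 3. The leading terms are all harmonic forms of degree at most $2K-2$, together with one form $\operatorname{Re}(\kappa z^{2K-1})$. Choose a unit complex number $\xi$ with $\operatorname{Re}(\kappa\xi^{2K-1})=0$.

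Take $2K$ modes with real weights $c_j$ and poles $\lambda_0+\varepsilon\xi z_j$, and require all measurements of their sum to vanish. After division by the leading powers of $\varepsilon$, the equations are smooth at $\varepsilon=0$. There they are equivalent to

$$
\mu_0=\dots=\mu_{2K-2}=0,\qquad \operatorname{Im}\mu_{2K-1}=0,\qquad\text{where }\mu_m=\sum_jc_jz_j^m.
$$

By Lagrange interpolation, $z_j=j$ and $c_j=1/\prod_{l\ne j}(j-l)$ solve these equations.

At this point, the Jacobian with respect to $(c,\operatorname{Im}z)$ is block diagonal. Its blocks are $[j^m]_{0\le m\le2K-2}$ for the real parts and $[mc_jj^{m-1}]_{1\le m\le2K-1}$ for the imaginary parts. Both have full row rank, so a nearby solution exists for small $\varepsilon>0$.

The weights alternate in sign. Moving the $K$ negative terms to the other side gives the two models. $\square$

*Proof of Statement 2.* The difference of two models is $P/Q$, with $Q$ monic of degree $4K$ and $\deg P\le4K-2$. Agreement at $4K-1$ points forces $P=0$. $\square$

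*Proof of Statement 3.* Normalize $u$ to unit variance. For a real polynomial $\Pi$, the instrument $q^{-1}\Pi(q^{-1})u$ measures

$$
\frac1{2\pi\mathrm i}\oint_\Gamma G(s)\rho(s)\Pi(e^{sh})\,\mathrm ds.
$$

Here $\Gamma$ bounds a closed rectangle in $\{\operatorname{Re}s<0,\ |\operatorname{Im}s|<\pi/h\}$. The rectangle is symmetric about the real axis and contains the closure of $\Lambda$ in its interior.

The map $s\mapsto e^{sh}$ is conformal on this half strip, and $\rho$ has no zeros there. By Runge's theorem and symmetry, the functions $\rho(s)\Pi(e^{sh})$ with real $\Pi$ approximate each power $s^m$ uniformly on $\Gamma$.

The integrals $\oint_\Gamma s^mP/Q\,\mathrm ds$, $1\le m\le4K-1$, cannot all vanish for $P\ne0$, because $P/Q$ has relative degree between $2$ and $4K$. The pairs $(P,Q)$ with $\|P\|=1$ and with the roots of $Q$ in the closure of $\Lambda$ or its conjugate form a compact set. Sufficiently accurate approximations therefore retain this property. $\square$

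## 4. Converging Points of the Refined Instrumental Variable Iteration

### 4.1 The asymptotic iteration

The open-loop method of [1] uses model-dependent instruments to find stationary points of the output error cost. Up to an additive constant, the limiting cost is

$$
J(\beta)=\tfrac12\|e\|^2,\qquad e=Y(\beta^*)-Y(\beta).
$$

The instrument is $\hat\varphi=\nabla_\beta Y$. Omitting the noise, which is uncorrelated with $\hat\varphi$, the regressor $\varphi$ acts on a parameter increment $\delta$ by

$$
\varphi^\top\delta=\sum_j\Big(-\Big[\frac{\delta A_j}{A_j}\Big]_h\big([G_j]_hu+e\big)+\Big[\frac{\delta b_j}{A_j}\Big]_hu\Big),
\tag{8}
$$

where $\delta A_j=\delta a_{j,2}p^2+\delta a_{j,1}p$. Let $R=\overline{\mathbb E}\{\hat\varphi\varphi^\top\}$ be the normal matrix.

The $K$ pseudolinear regressions in [1] all have the same residual. Their matrix update therefore adds $R^{-1}\overline{\mathbb E}\{\hat\varphi e\}[1,\dots,1]$ to the current block diagonal parameter matrix. Extracting the diagonal blocks gives the iteration

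$$
\beta\mapsto\Phi(\beta)=\beta-R(\beta)^{-1}\nabla J(\beta).
\tag{9}
$$

At a stationary point with $R$ nonsingular, the updated matrix is block diagonal and $\mathrm D\Phi=I-R^{-1}\nabla^2J$. We call the point *attracting* if $\mathrm D\Phi$ has spectral radius less than one. The iteration then converges to it from an open set of initial models.

### 4.2 Counting local minima and attractors

**Assumption 1 (Excitation and sampling).** The input is persistently exciting of order $4K$, that is, its spectrum has at least $4K$ support points. Moreover, $\Lambda\subset\{\operatorname{Im}\lambda<\pi/h\}$.

**Assumption 2 (Fixed spectrum).** The measure $\nu$ on $\mathbb R$ is symmetric, has at least $4K$ support points, and satisfies $\int(1+\omega^2)^{-1}\mathrm d\nu<\infty$. At sampling period $h$, the input spectrum is the restriction of $\nu$ to $(-\pi/h,\pi/h)$.

Assumption 1 uses the excitation order required in [1]. Assumption 2 covers fixed multisines with at least $2K$ positive frequencies. It also covers white noise, because (9) is invariant under scaling of the input.

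**Theorem 3.** *Let $K\ge3$ and let $\Lambda\subset\mathcal Q$ be nonempty and open. Put $N_K=D_K$ for odd $K$ and $N_K=D_K-D_{K-1}$ for even $K$, so that $N_K\ge K!$.*

1. *Under Assumption 1, there is an open set of systems for each of which $J$ has at least $N_K$ local minima in $\mathcal M(\Lambda)$ with positive definite Hessian.*
2. *Under Assumption 2, there are an open set of systems and $h_0>0$ such that, for each of these systems and every $0<h<h_0$, the iteration (9) has at least $N_K$ attracting fixed points in $\mathcal M(\Lambda)$. The normal matrix is nonsingular at all of them.*

*Proof of Statement 1.* The proof has three steps.

*Step 1: Separating the scales.* Fix any $\lambda_0\in\Lambda$ and write $f(\lambda)=\sum_mf_m(\lambda-\lambda_0)^m$.

The filter defining $f_m$ is strictly proper, and its only pole is $e^{\lambda_0h}$, of exact order $m+1$. This pole is not real. A nontrivial combination of the filters for $f_0,\dots,f_M$ and their conjugates is therefore nonzero, and it has at most $2M+1<4K$ zeros. By Assumption 1, the real and imaginary parts of $f_0,\dots,f_M$ are linearly independent in $\mathcal H$.

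Subtract the constant $\operatorname{Re}f_0$ from $f$, which does not change (2). Define

$$
\mathcal H_m=\operatorname{span}\{\operatorname{Re}f_n,\operatorname{Im}f_n:n\le m\},\qquad E_m=\mathcal H_m\ominus\mathcal H_{m-1},
$$

with $\mathcal H_{-1}=\{0\}$. Let $P_m$ and $P_\infty$ be the orthogonal projections onto $E_m$ and $\mathcal H_M^\perp$. For $m\le M$, the map $T_m\mu=P_m\operatorname{Im}(\mu f_m)$ is a real-linear bijection onto $E_m$, from $\mathbb R$ if $m=0$ and from $\mathbb C$ otherwise.

Take the true system to be $\beta_\varepsilon(w^*)$, and set $\Delta=Y(\beta_\varepsilon(w))-Y(\beta_\varepsilon(w^*))$. The function $P_mf$ vanishes to order $m$ at $\lambda_0$, and $P_\infty f$ vanishes to order at least $M+1$. Lemma 1 gives

$$
P_m\Delta=\varepsilon^{\sigma_m}X_m(\varepsilon,w),\qquad P_\infty\Delta=\varepsilon^{\sigma_M+2}X_\infty(\varepsilon,w),
\tag{10}
$$

where all the functions $X$ are smooth up to $\varepsilon=0$ and

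$$
X_m(0,w)=T_m(\Theta_m(w)-\alpha_m).
$$

*Step 2: Choosing base points.* For odd $K$, take the $D_K$ solutions $\bar w$ in Lemma 2 and set $E'=E_M$.

For even $K$, minimize $\|T_M(t\eta-\alpha_M)\|$ over $t\in\mathbb R$ for each curve in Lemma 2. The minimizer is nonzero unless $T_M\eta\perp T_M\alpha_M$. Since $E_M$ is a plane, this happens for at most one $\eta^{(n)}$. We thus obtain at least $D_{K-1}(d_K-1)=N_K$ points $\bar w$. For each, set $E'=\mathbb R\,T_M\eta$.

In both cases, let $P'$ project onto $E'$, put $P''=P_M-P'$, and let

$$
E=E_0\oplus\dots\oplus E_{M-1}\oplus E'.
$$

The map $w\mapsto(X_0,\dots,X_{M-1},P'X_M)\in E$ vanishes at $(\varepsilon,w)=(0,\bar w)$. Its Jacobian there is nonsingular by Lemma 2, using $\ell=\langle T_M\eta,T_M\,\cdot\,\rangle$ in the even case. It therefore has a local inverse $\chi_\varepsilon$ that is smooth in $\varepsilon$ and satisfies $\chi_0(0)=\bar w$.

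*Step 3: Rescaling the cost.* Put $\tau=\varepsilon^{\sigma_M}$. Let $S_\varepsilon:E\to E$ multiply $E_m$ by $\varepsilon^{\sigma_M-\sigma_m}$ for $m<M$, and act as the identity on $E'$. For $\varepsilon>0$, use the coordinates

$$
w=\chi_\varepsilon(S_\varepsilon x),
$$

with $x$ in a small fixed ball around the origin of $E$. By (10),

$$
\Delta/\tau=x+r_\varepsilon(x),\qquad r_\varepsilon=P''X_M+\varepsilon^2X_\infty\perp E.
\tag{11}
$$

The remainder $r_\varepsilon(x)$ is smooth in $(\varepsilon,x)$, including at $\varepsilon=0$, and $r_0$ is constant. Indeed, $r_0=0$ for odd $K$. For even $K$, the point $\chi_0(S_0x)$ stays on the curve through $\bar w$, so

$$
r_0=P''T_M(t\eta-\alpha_M)=-P''T_M\alpha_M.
$$

Thus $r_\varepsilon=O(1)$, while its first and second derivatives in $x$ are $O(\varepsilon)$.

Now $J/\tau^2=\frac12\|x\|^2+\frac12\|r_\varepsilon(x)\|^2$. By the implicit function theorem, this function has a stationary point $x_\varepsilon=O(\varepsilon)$, at which

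$$
\nabla_x^2J=\tau^2(I+O(\varepsilon)).
\tag{12}
$$

The corresponding $w$ tends to $\bar w$, so different base points give different models. Fix a small $\varepsilon>0$. These nondegenerate minima persist under small changes of $\beta^*$. $\square$

*Proof of Statement 2.* We first treat the limit $h=0$. In this limit, $f(\lambda)$ is the function $1/(\mathrm i\omega-\lambda)$ in $L^2(\nu)$, and $[G]_0$ is multiplication by $G(\mathrm i\omega)$. Steps 1–3 apply unchanged, with the pole $\lambda_0$ in place of $e^{\lambda_0h}$.

Equation (8) now reduces to

$$
\varphi^\top\delta=\hat\varphi^\top\delta-\sum_j\frac{\delta A_j}{A_j}\,e.
$$

Work in the coordinates $x$, at the point $x_\varepsilon$. By (11),

$$
\hat\varphi^\top\delta=\tau\big(\delta x+O(\varepsilon)\|\delta x\|\big),\qquad \|e\|=O(\tau).
$$

Moreover,

$$
\frac{\delta A_j}{A_j}=\frac{p\,\delta\lambda_j}{\lambda_j(\lambda_j-p)}+\frac{p\,\overline{\delta\lambda_j}}{\bar\lambda_j(\bar\lambda_j-p)}.
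$$

On the imaginary axis this is bounded by $C|\delta\lambda_j|$, which is $O(\varepsilon^2)\|\delta x\|$ by (5). Hence the bilinear form $R$ equals $\tau^2(I+O(\varepsilon))$ in these coordinates.

A change of coordinates transforms $R$ and the Hessian at a stationary point by the same congruence. Together with (12), this shows that $R$ is nonsingular and that $I-R^{-1}\nabla^2J$ is similar to a matrix of norm $O(\varepsilon)$. Fix $\varepsilon$ so that all $N_K$ points are attracting.

It remains to pass to $h>0$. Let $\lambda$ range over a compact subset of the open left half-plane, and let $h\le1$ and $|\omega|\le\pi/h$. Then $|\rho(\lambda)|\le h$ and

$$
|e^{\mathrm i\omega h}-e^{\lambda h}|\ge\max\big\{1-e^{h\operatorname{Re}\lambda},\ h(2|\omega|/\pi-|\lambda|)\big\}.
$$

It follows that $|F_h(\lambda,e^{\mathrm i\omega h})|\le C/(1+|\omega|)$. For each $\omega$, we also have $F_h\to1/(\mathrm i\omega-\lambda)$ locally uniformly in $\lambda$. Cauchy's estimates extend both facts to all derivatives in $\lambda$.

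By (2), (8) and partial fractions, each entry of $R$ and $\nabla J$ is a finite combination of integrals of products of two or three such functions or their conjugates. The coefficients are smooth in $(\beta,\beta^*)$ and independent of $h$. By Assumption 2 and dominated convergence, $R$, $\nabla J$ and their parameter derivatives converge locally uniformly to their values at $h=0$.

The implicit function theorem, with $h\ge0$ as a continuous parameter, continues the $N_K$ stationary points to all small $h$ and all nearby $\beta^*$. Nonsingularity of $R$ and the bound on the spectral radius persist by continuity. $\square$

**Remark 2 (The norm condition of [1]).** The norm condition in [1, Theorem 2] requires an error term to be strictly smaller than $\sigma_{\min}(\overline{\mathbb E}\{\hat\varphi\tilde\varphi^\top\})$. Here $\tilde\varphi$ is the error-free regressor of [1], which satisfies $e=\tilde\varphi^\top(\beta^*-\beta)$.

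At a stationary point $\beta\ne\beta^*$, this matrix annihilates $\beta^*-\beta$, so the condition fails. Theorem 3 thus does not contradict that conditional result. It shows that the condition cannot be dropped, secured by fast sampling, or replaced by nonsingularity of the actual normal matrix.

**Remark 3 (Unfactored models).** For an unfactored model containing the true system, at $h=0$, one has $e=\varphi^\top(\beta^*-\beta)$. Hence $\Phi(\beta)=\beta^*$ wherever $R$ is nonsingular. The false attractors in Theorem 3 are therefore caused by the additive parametrization.

**Remark 4 (Positive gains).** Sign constraints do not remove the factorial growth in Theorems 1 and 3. Requiring $\gamma_j>0$ confines $z_j$ to $d_j$ equally spaced rays. Parametrize these rays by $t_j>0$. Then $\eta_{2k}$ and $\eta_{2k+1}$ in (7) each range over equally spaced unit vectors.

Equation (7) has a positive solution whenever these vectors lie on opposite sides of $\alpha_{3k}$, each within a right angle of it. Counting also the true solution, there are at least

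$$
\max\{1,\lfloor d_{2k}/4\rfloor\lfloor d_{2k+1}/4\rfloor\}\ge d_{2k}d_{2k+1}/64
$$

positive choices for each $k$. For even $K$, keep the last mode of $w^*$. At least $8^{-K}D_{K-1}$ of the constructed models thus have only positive gains.

## 5. Example

For $K=3$, the scaling (5) is

$$
(c_1,c_2,c_3)=(\gamma_1,\varepsilon^3\gamma_2,\varepsilon^9\gamma_3),\qquad
(\lambda_1,\lambda_2,\lambda_3)=(\lambda_0+\varepsilon^6z_1,\ \lambda_0+\varepsilon^4z_2,\ \lambda_0+\varepsilon^2z_3).
$$

In the limit, nine independent measurements determine

$$
\gamma_1,\qquad\gamma_1z_1,\qquad\gamma_2z_2^2,\qquad\gamma_2z_2^3+\gamma_3z_3^3,\qquad\gamma_3z_3^4.
$$

The first two quantities fix the first mode. The third allows two lines for $z_2$, and the fifth allows four lines for $z_3$. The fourth selects one point on each line of every such pair, which gives eight models.

The bounds grow as follows.

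| $K$ | Parameters, $3K$ | Measurements for uniqueness, $4K-1$ | Lower bound $D_K$ | Upper bound $U_K$ | Attractors, at least $N_K$ |
|---|---|---|---|---|---|
| 3 | 9 | 11 | 8 | 1,260 | 8 |
| 4 | 12 | 15 | 40 | 51,975 | 32 |
| 5 | 15 | 19 | 280 | 2,837,835 | 280 |
| 6 | 18 | 23 | 2,240 | 192,972,780 | 1,960 |

The row $K=4$ is the model structure of the open-loop simulation and the beam experiment in [1]. The bounds concern this structure, and they make no claim about the particular systems studied there.

## 6. Conclusions

The additive modal structure saves $K-1$ parameters, but it does not reduce the number of fixed linear measurements needed to distinguish all systems. With as many measurements as parameters, an ambiguity of at least $K!$ is unavoidable on an open set of systems, and this is sharp up to an exponential factor. The same construction gives factorially many output error minima for every sufficiently exciting input, and factorially many attractors of the open-loop iteration under fast sampling.

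These are worst-case, asymptotic results. The open sets constructed here are small, and their false models have nearly the same response as the true system. We give no estimate for well-separated modes or for the size of the basins of attraction. The upper bound $U_K$ is proved for continuous-time frequency response samples, and attraction is proved only for small sampling periods. The exact optimal ambiguity between $D_K$ and $U_K$ remains open.

## Appendix. Technical Lemma

**Lemma 3 (Leading terms at a generic point).** *Let $\mathcal V$ be a real space of harmonic functions on a disc, of finite dimension $L\ge1$. There are a point $\lambda_0$ of the disc and a basis of $\mathcal V$ whose lowest-order Taylor terms in $z=\lambda-\lambda_0$ are*

$$
1,\qquad\operatorname{Re}z^m,\ \operatorname{Im}z^m\quad(1\le m<L/2),
$$

*together with $\operatorname{Re}(\kappa z^{L/2})$, for some $\kappa\ne0$, if $L$ is even.*

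*Proof.* Let $\mathcal V_m(\lambda)$ consist of the functions in $\mathcal V$ whose derivatives of order less than $m$ vanish at $\lambda$. It is the kernel of a matrix depending smoothly on $\lambda$.

By analyticity and finite dimensionality, $\mathcal V_{m_0}(\lambda)=\{0\}$ for some $m_0$ at any given point, and hence also nearby. Pass successively to open subsets on which each of these finitely many matrices has maximal rank. We obtain an open set on which every $\mathcal V_m(\lambda)$ has constant dimension and therefore varies smoothly. Fix $\lambda_0$ in this set.

Suppose that $\psi\in\mathcal V$ has leading term $\operatorname{Re}(\kappa z^{m+1})$ with $\kappa\ne0$. For $\xi\in\mathbb C$, choose a smooth curve $\psi_t\in\mathcal V_{m+1}(\lambda_0+t\xi)$ with $\psi_0=\psi$. For every partial derivative $\partial^a$ of order at most $m$,

$$
(\partial^a\psi_t)(\lambda_0+t\xi)=0.
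$$

Differentiating at $t=0$ shows that $\dot\psi_0+\partial_\xi\psi$ vanishes to order at least $m+1$ at $\lambda_0$, where $\partial_\xi$ is the directional derivative.

Consequently, $-\dot\psi_0$ belongs to $\mathcal V_m(\lambda_0)$ and has Taylor term $(m+1)\operatorname{Re}(\kappa\xi z^m)$ in degree $m$. As $\xi$ varies, this gives every harmonic form of degree $m$.

By descending induction, all harmonic forms occur in every degree below the largest one that occurs. These forms have dimension one in degree zero and dimension two in each positive degree. The dimensions of the quotients $\mathcal V_m(\lambda_0)/\mathcal V_{m+1}(\lambda_0)$ sum to $L$, which gives the stated basis. $\square$
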